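# PICARD ITERATES BOUNDED ALONG A SUBSEQUENCE IN UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Throughout, $X$ is a real Banach space and $T:X\to X$ is nonexpansive. We consider the equation

$$u-Tu=f \tag{1}$$

together with its Picard iterates

$$x_{n+1}=Tx_n+f,\qquad x_0\text{ given}. \tag{2}$$

A solution of (1) always forces $\{x_n\}$ to be bounded. Browder and Petryshyn [6, Theorem 1] proved the converse for uniformly convex $X$. We ask how many of the iterates have to be inspected.

Call an infinite set $A$ of positive integers *determining for $X$* if, for all $T$, $f$ and $x_0$, boundedness of $\{x_n:n\in A\}$ implies boundedness of the whole sequence. For uniformly convex $X$, this says precisely that the criterion of [6] remains true for the subsequence indexed by $A$. Adjoining $1$ to $A$ does not affect the property.

The following earlier results bear on the question.

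(a) For the whole sequence, uniform convexity can be relaxed to reflexivity. This follows from the argument of [6] and the recent fixed point theorem [13], which we shall not use.

(b) For unitary operators, the relevant sets of times are the Kazhdan sets [2], [4]. They include all equidistributed sequences, and some of them are not additive bases [3].

(c) Expanders of large girth have recently been used to construct a superreflexive space whose sphere does not embed uniformly in Hilbert space [16].

We first identify the determining sets containing $1$ in two extreme cases. For the class of all Banach spaces they are the additive bases (Theorem 1). For Hilbert space they are the Kazhdan sets, and these also suffice in the $L^p$ spaces with $p<\infty$ (Theorem 2). Both proofs adapt familiar arguments.

Our main result, Theorem 3, is that the Hilbert space answer is false in the setting of [6]. *There is an equidistributed sequence of times along which the Picard iterates of a linear isometry of a uniformly convex space stay bounded, although (1) has no solution.* The space can be made to satisfy the parallelogram law up to any factor greater than $1$. In the other direction, Theorem 4 gives a set which is determining for all uniformly convex spaces but not for all reflexive ones. Thus the sets that work in the criterion of [6] lie strictly between the bases and the Kazhdan sets, and the extension (a) fails for subsequences.

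The construction closest to Theorem 3 is (c), from which we take the idea of exploiting the absence of short relations. Our graphs, however, are Cayley graphs of $\mathbb Z$. They have infinite degree and are full of cycles of length four. Lemmas 1 and 2 are designed to overcome this.

Two observations will be used repeatedly. First, $\|x_{m+n}-x_m\|$ does not increase with $m$. Its limit $\ell(n)$ is an even subadditive function on $\mathbb Z$. If $M=\sup_{a\in A}\|x_a-x_0\|$ is finite, then $\ell\le M$ on $A$, and

$$\ell(n-m)\le\|x_n-x_m\|\le\ell(n-m)+2M. \tag{3}$$

For the second inequality, replace $x_n,x_m$ by $x_{n+a},x_{m+a}$ and let $a\to\infty$ in $A$.

Second, let $T_j$ be linear isometries of spaces $X_j$, and let $v_j\in X_j$ satisfy $\sum\|T_jv_j-v_j\|^2<\infty$. On the $\ell^2$-sum of the $X_j$, take $T=\bigoplus T_j$, $f=(T_jv_j-v_j)_j$ and $x_0=0$. Then

$$x_n=(T_j^nv_j-v_j)_j. \tag{4}$$

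**DEFINITION 1.** The set $A$ is a *basis* if, for some $r$, every integer is a sum of at most $r$ elements of $A\cup(-A)$.

**THEOREM 1.** *An infinite set $A$ containing $1$ is determining for every Banach space if and only if it is a basis.*

**PROOF OF THEOREM 1.** For a basis we have $\ell\le rM$, and (3) applies. Otherwise the word length $w$ on $\mathbb Z$ with respect to $A$ is unbounded. Let $T$ be the shift on $\ell^\infty(\mathbb Z)$, and take $f=w(\cdot+1)-w$ and $x_0=0$. Then $x_n=w(\cdot+n)-w$ has norm $w(n)$, which equals $1$ on $A$. q.e.d.

**DEFINITION 2.** The set $A$ is a *Kazhdan set* if there is $\kappa>0$ such that
$$\sup_{a\in A}\|U^av-v\|\ge\kappa\|v\|$$
for all $v$, whenever $U$ is a unitary operator without nonzero fixed vectors. A sequence $\{a_k\}$ is *equidistributed* (in the sense of Hartman) if $K^{-1}\sum_{k\le K}z^{a_k}\to0$ for every $z\ne1$ on the unit circle.

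By the spectral theorem, an equidistributed sequence is a Kazhdan set with $\kappa=1$.

**THEOREM 2.** *Let $A$ be infinite and contain $1$. If $A$ is a Kazhdan set, it is determining for every Banach space whose unit ball embeds uniformly in a Hilbert space. If it is not a Kazhdan set, it is not determining for Hilbert space.*

**PROOF OF THEOREM 2.** We follow the pattern of the Delorme–Guichardet theorem [4] and the use of the Mazur map in [1]. Let $A$ be a Kazhdan set and $M<\infty$. Let $\Psi$ be a uniform embedding of the ball, with modulus of continuity $\omega$.

Fix $k$ with $D=\|x_k-x_0\|>0$, and put $y_m=(x_{m+k}-x_m)/D$. Then $\|y_{m+a}-y_m\|\le2M/D$ for $a\in A$. Since $\|y_m\|$ decreases from $1$ and $A$ is infinite, we have $1-2M/D\le\|y_m\|\le1$.

Let Lim be a Banach limit in $m$. The sequence $\operatorname{Lim}\langle\Psi y_{m+n},\Psi y_m\rangle$ is positive definite. Hence there are a unitary $U$ and a vector $v$ with
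$$\|U^nv-v\|^2=\operatorname{Lim}\|\Psi y_{m+n}-\Psi y_m\|^2 .$$
The component of $v$ orthogonal to the fixed vectors has norm at most $\omega(2M/D)/\kappa$. Therefore $\|U^nv-v\|\le2\omega(2M/D)/\kappa$ for all $n$. As $\Psi^{-1}$ is uniformly continuous, it follows that
$$\sup_n\operatorname{Lim}\|y_{m+n}-y_m\|\le\tfrac12$$
once $D$ exceeds a constant independent of $k$.

On the other hand, for $a\in A$,
$$\Big\|\sum_{n=0}^{a-1}y_{m+n}\Big\|=D^{-1}\Big\|\sum_{i=0}^{k-1}(x_{m+a+i}-x_{m+i})\Big\|\le kM/D .$$
Thus $\|y_m\|\le a^{-1}\sum_{n<a}\|y_{m+n}-y_m\|+kM/(aD)$. Applying Lim and letting $a\to\infty$ gives $1-2M/D\le1/2$. So $D$ is bounded independently of $k$.

If $A$ is not a Kazhdan set, choose unitary operators $T_j$ without nonzero fixed vectors, and vectors $v_j$ of norm $2^j$ with $\|T_j^av_j-v_j\|\le2^{-j}$ for $a\in A$. The mean ergodic theorem gives $\sup_n\|T_j^nv_j-v_j\|\ge2^j$. The sequence (4) is then bounded on $A$ but unbounded. q.e.d.

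**REMARK.** The embedding hypothesis holds for $L^p$, $1\le p<\infty$, and for separable uniformly convex Banach lattices [5, Chapter 9].

We turn to the main construction. It starts from a slowly varying function of finite support which is very well approximated by sums of exponentials.

**LEMMA 1.** *Let $0<\varepsilon<1$ and $\eta>0$. There are an integer $\rho\geq1$, a number $b>0$ and a function $\varphi:\{0,1,\dots\}\to[0,1]$ with*
$$\varphi(0)=1,\qquad \varphi(k)=0\ \ (k>\rho),\qquad|\varphi(k+1)-\varphi(k)|\le\eta,$$
*having the following property. For every integer $j\ge1$, some finite sum $\psi_j(k)=\sum_l\alpha_le^{-\beta_lk}$ satisfies*

$$\beta_l\ge bj,\qquad\sum_l|\alpha_l|\le2^{\varepsilon j},\qquad\sup_k|\varphi(k)-\psi_j(k)|\le3\cdot2^{-j}. \tag{5}$$

**PROOF OF LEMMA 1.** For even $D$, consider the majority polynomial
$$P_D(u)=\sum_{r\ge D/2}\binom Dr u^r(1-u)^{D-r}.$$
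The moduli of its coefficients add up to at most $3^D$. On $[0,1]$ we have
$$0\le P_D\le1,\qquad P_D(u)\le(4u)^{D/2},\qquad1-P_D(u)\le(4(1-u))^{D/2}.$$

Fix an integer $B\ge4/\varepsilon$ and put $B'=4^{B+1}B$. For $y\ge0$ and $m\ge0$, define
$$g_m(y)=e^{-y}\prod_{i=1}^mP_{2^i}\big(e^{-y/(2^iB')}\big).$$
We claim that $0\le g_{i-1}-g_i\le2^{-B2^i}$. For $y\ge B2^i$ this follows from the factor $e^{-y}$. For $y\le B2^i$, the argument $u$ of the last factor satisfies $4(1-u)\le4^{-B}$, and the claim follows again.

Hence $g_m$ decreases to a uniformly continuous function $g$ with $g(0)=1$ and
$$0\le g_m-g\le2\cdot2^{-B2^{m+1}}.$$
Moreover, $g(y)\le2^{2^{m+1}}e^{-my/(2B')}$ for every $m$. Thus $g$ decays faster than any exponential.

Choose $R$ so that $|g(y+1/R)-g(y)|\le\eta$ for all $y$. For an integer $\rho$, write $p=(B+1)\rho$ and $J=8p/\varepsilon$. By the decay of $g$, we can take $\rho$ so large that
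$$g(y)\le\min(\eta,2^{-J})\qquad(y\ge\rho/R).$$
Put $\varphi(k)=g(k/R)$ for $k\le\rho$, and $\varphi(k)=0$ otherwise.

Suppose first that $j<J$. Take the least $m\ge0$ with $B2^{m+1}\ge j$, and put $\psi_j(k)=g_m(k/R)$. The error is at most $2\cdot2^{-j}+2^{-J}$, and the exponents are at least $1/R\ge j/(RJ)$. The sum $\sum|\alpha_l|$ equals $1$ if $m=0$. Otherwise it is at most $3^{2^{m+1}}\le3^{2j/B}\le2^{\varepsilon j}$.

Now suppose that $j\ge J$, and let $q=2^{-\varepsilon j/(2\rho)}$. Let $\sum_{k<p}c_{lk}u^k$, $1\le l\le p$, be the Lagrange basis polynomials for the nodes $l/p$. Then
$$\sum_{l,k}|c_{lk}|\le\sum_l\frac{(2p)^{p-1}}{(l-1)!\,(p-l)!}=\frac{(4p)^{p-1}}{(p-1)!}\le16^p\le2^{\varepsilon j/2}.$$
Put
$$\alpha_l=\sum_kc_{lk}\varphi(k)q^{-k},\qquad \psi_j(k)=\sum_l\alpha_l(ql/p)^k.$$
Then $\psi_j(k)=\varphi(k)$ for $k<p$, and $\sum|\alpha_l|\le2^{\varepsilon j/2}q^{-\rho}=2^{\varepsilon j}$. For $k\ge p$ we have $\varphi(k)=0$ and
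$$|\psi_j(k)|\le2^{\varepsilon j/2}q^{p-\rho}\le2^{-j}.$$
The exponents are at least $\log(1/q)\ge\varepsilon j/(4\rho)$. So (5) holds in both cases with $b=\min(1/(RJ),\varepsilon/(4\rho))$. q.e.d.

**DEFINITION 3.** Let $S$ be a set of positive integers containing $1$. For a finitely supported integer vector $y=(y_s)_{s\in S}$, write $|y|=\sum|y_s|$ and $\pi(y)=\sum y_ss$. We call $S$ *$L$-independent* if $\pi(y)\ne0$ whenever $0<|y|\le L$. The word length is $d(n)=\min\{|y|:\pi(y)=n\}$.

The next lemma says that $e^{-\beta d}$ is nearly positive definite on all sets of moderate cardinality, whatever their diameter. Random partitions were used for a related purpose, on sparse graphs, in [7].

**LEMMA 2.** *Let $S$ be $L$-independent and $\beta>0$. If $c:\mathbb Z\to\mathbb R$ is supported on at most $N$ points, then*
$$\sum_{v,w}c_vc_we^{-\beta d(v-w)}\ge-N^2e^{-\beta L/8}\sum_vc_v^2 .$$

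**PROOF OF LEMMA 2.** Let $\Gamma$ be the group of finitely supported integer vectors indexed by $S$. For each $s\in S$ and $i\in\mathbb Z$, cut $\Gamma$ between $\{y_s\le i\}$ and $\{y_s>i\}$ with probability $1-e^{-\beta}$, all choices being independent. The resulting partition into cells has a translation invariant law. Two points $y,z$ share a cell with probability $e^{-\beta|y-z|}$.

Let $V$ be the support of $c$, and put $W=\pi^{-1}(V)$ and $r=L/4$. The map $\pi$ is injective on every ball of radius $2r$, so such a ball contains at most $N$ points of $W$.

Join two points of $W$ if they share a cell and are at distance at most $r$. Call a component of this graph an *island* if its diameter is at most $r$. Let $p(y,z)$ be the probability that $y$ and $z$ belong to the same island. This kernel is positive semidefinite on $W$. It is invariant under simultaneous translation by $\ker\pi$, and it vanishes when $|y-z|>r$.

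Fix $y\in W$. Except on an event of probability at most $Ne^{-\beta r/2}$, the cell of $y$ contains no $z\in W$ with $r/2<|y-z|\le2r$. Off that event, the component of $y$ cannot leave the ball of radius $r/2$ about $y$, so it is an island. Therefore
$$\big|p(y,z)-e^{-\beta|y-z|}\big|\le Ne^{-\beta r/2}\qquad(|y-z|\le r).$$

Choose a point $y^v\in\pi^{-1}(v)$ for each $v\in V$, and put
$$\bar p(v,w)=\sum_{z\in\ker\pi}p(y^v,y^w+z).$$
At most one term is nonzero, and all terms vanish if $d(v-w)>r$. Consequently, for all $v,w\in V$,
$$|\bar p(v,w)-e^{-\beta d(v-w)}|\le Ne^{-\beta r/2}.$$

The kernel $\bar p$ is also positive semidefinite. To see this, let $F$ run through a Følner sequence of the countable abelian group $\ker\pi$. Apply the positivity of $p$ to a function that is constant on each $y^v+F$ and zero elsewhere, divide by $|F|$, and pass to the limit.

The lemma now follows from $(\sum|c_v|)^2\le N\sum c_v^2$. q.e.d.

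We write $\delta_n$ for the unit mass at $n$. For $\gamma>1$, we shall consider the inequality

$$\|x+y\|^2+\|x-y\|^2\le2\gamma(\|x\|^2+\|y\|^2). \tag{6}$$

**LEMMA 3.** *Given $\gamma>1$ and $\lambda>0$, there is $L$ with the following property. For every $L$-independent $S$, the finitely supported real functions on $\mathbb Z$ carry a translation invariant seminorm which satisfies (6) and for which*
$$\|\delta_s-\delta_0\|\le1\quad(s\in S),\qquad\|\delta_n-\delta_0\|\ge\lambda\quad\text{for some }n>0.$$

**PROOF OF LEMMA 3.** Fix $\varepsilon\in(0,1)$ with $2^{5\varepsilon}\le\gamma$, and put $\sigma=\sum_{j\ge1}2^{-\varepsilon j}$. Apply Lemma 1 with an $\eta$ to be chosen at the end, and take $L\ge\max(24/b,\,2\rho+1)$. For finitely supported $c$, write
$$|c|_2^2=\sum c_v^2,\qquad (\Phi c)(n)=\sum_vc_v\,\varphi(d(n-v)).$$

Fix $j\ge1$, and let $\alpha_l,\beta_l$ be as in (5). By Lemma 2, the quadratic forms
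$$E_l(c)=|c|_2^2+\sum_{v,w}c_vc_we^{-\beta_ld(v-w)}$$
are nonnegative whenever $c$ is supported on at most $2^j+1$ points, because $(2^j+1)^2e^{-3j}\le1$. Define
$$K_j(c)=|c|_2^2+2^{-\varepsilon j}\sum_l|\alpha_l|E_l(c).$$
Always $|K_j(c)|\le3(\sum|c_v|)^2$.

Now let $c$ be supported on at most $2^j$ points. Then $K_j(c)\ge|c|_2^2$. The Cauchy–Schwarz inequality for $E_l$, applied to $c$ and $\delta_n$, gives
$$\Big|\sum_vc_ve^{-\beta_ld(n-v)}\Big|\le(2E_l(c))^{1/2}+|c|_2 .$$
Multiplying by $|\alpha_l|$, summing, and using (5), we obtain

$$|\Phi c(n)|\le(\sqrt2+1)2^{\varepsilon j}K_j(c)^{1/2}+3\cdot2^{-j/2}|c|_2\le5\cdot2^{\varepsilon j}K_j(c)^{1/2}. \tag{7}$$

For $s\in S$ we also have $|\Phi c(s)-\Phi c(0)|\le\eta2^{j/2}|c|_2$. Combining this with (7), by means of $\min(A_1,A_2)\le A_1^{1-\varepsilon}A_2^{\varepsilon}$, gives

$$|\Phi c(s)-\Phi c(0)|\le10\,\eta^\varepsilon\,2^{3\varepsilon j/2}K_j(c)^{1/2}. \tag{8}$$

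The forms $K_j$ need not be comparable with one another, so we pass to the tails
$$H_j=\sum_{i\ge j}2^{-\varepsilon i}K_i .$$
If $V\subset\mathbb Z$ has at most $2^j$ points, then on $\mathbb R^V$ the form $H_j$ is positive definite, with $H_j\ge H_{j+1}$ and $H_j\ge2^{-\varepsilon j}K_j$. For finitely supported $\mu$, put
$$q_{V,j}(\mu)=\sup\Big\{\sum_n\mu(n)\Phi c(n):\ c\in\mathbb R^V,\ H_j(c)\le1\Big\},\qquad\|\mu\|_j=\sup_{|V|\le2^j}q_{V,j}(\mu).$$

Each $q_{V,j}$ satisfies the parallelogram identity. If $|V|,|V'|\le2^j$, then both $q_{V,j}$ and $q_{V',j}$ are dominated by $q_{V\cup V',j+1}$. Hence

$$\|\mu+\mu'\|_j^2+\|\mu-\mu'\|_j^2\le2\|\mu\|_{j+1}^2+2\|\mu'\|_{j+1}^2. \tag{9}$$

Define
$$\|\mu\|^2=\sum_{j\ge1}2^{-5\varepsilon j}\|\mu\|_j^2 .$$
By (7), $\|\delta_n\|_j\le5\cdot2^{3\varepsilon j/2}$, so the series converges. The seminorm is translation invariant, and (9) implies (6).

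By (8), $\|\delta_s-\delta_0\|_j\le10\,\eta^\varepsilon2^{2\varepsilon j}$. Therefore
$$\|\delta_s-\delta_0\|\le10\,\eta^\varepsilon\sigma^{1/2}\qquad(s\in S).$$

Finally, $d(\rho+1)=\rho+1$ by independence. Thus $\Phi\delta_0$ equals $1$ at $0$ and vanishes at $\rho+1$. Since $H_1(\delta_0)\le3\sigma$, we get
$$\|\delta_{\rho+1}-\delta_0\|\ge2^{-5\varepsilon/2}(3\sigma)^{-1/2}.$$
This bound does not depend on $\eta$. It remains to take $\eta$ small and rescale the seminorm. q.e.d.

The times will be chosen at random, as in [3], but in widely separated blocks.

**LEMMA 4.** *There is an increasing equidistributed sequence of positive integers $a_k$, with $\log a_k=O((\log k)^3)$, such that for every $L$ there is an integer $Q\geq1$ for which the set*
$$\{1\}\cup\{\lfloor a_k/Q\rfloor:a_k\ge Q\}$$
*is $L$-independent.*

**PROOF OF LEMMA 4.** Put $h_m=2^{m^3}$ and $Q_m=2^{m-1}h_{m-1}$. The $m$th block consists of the indices $2^{m-1}\le k<2^m$. For such $k$, choose $a_k$ uniformly among the integers in $[kh_m,(k+1)h_m)$, independently. The sequence is increasing and has the stated growth. Also, $a_k\ge Q_m$ exactly when $k\ge2^{m-1}$.

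For fixed $z\ne1$ on the circle, the expectation $\mathbb Ez^{a_k}$ tends to $0$. Consider
$$Z_K(z)=\sum_{k\le K}(z^{a_k}-\mathbb Ez^{a_k}).$$
Its Lipschitz constant on the circle is at most $\exp O((\log K)^3)$. So $|Z_K|$ exceeds its maximum over a fixed net of $\exp O((\log K)^3)$ points by at most $1$. At each point of the net, Hoeffding's inequality bounds the probability that $|Z_K|>K^{2/3}$ by $4\exp(-cK^{1/3})$, with $c>0$ absolute. By the Borel–Cantelli lemma, the sequence is almost surely equidistributed.

Let $\Omega_m$ be the event that
$$\Big|\sum_{k<2^m}y_ka_k\Big|\le mQ_m$$
for some integers $y_k$ with $\sum|y_k|\le m$, not all zero on the $m$th block. There are at most $2^{m(m+1)}$ choices of $y$. For each choice the probability is at most $3mQ_m/h_m$, as one sees by conditioning on all but one term of the $m$th block. Thus
$$\mathbb P(\Omega_m)\le3m\,2^{-2m^2+5m},$$
and almost surely only finitely many $\Omega_m$ occur.

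Given $L$, take $m\ge L$ beyond all of these, and put $Q=Q_m$. A nontrivial relation $y_0+\sum y_k\lfloor a_k/Q\rfloor=0$ of length at most $L$, involving only terms $a_k\geq Q$, would give $|\sum y_ka_k|\le LQ$. If $m'\ge m$ is the last block involved, then $\Omega_{m'}$ would occur, a contradiction. q.e.d.

**THEOREM 3.** *There is an increasing equidistributed sequence $\{a_k\}$, with $\log a_k=O((\log k)^3)$, having the following property. For every $\gamma>1$ there are a separable uniformly convex space $X$ satisfying (6), a linear isometry $T$ of $X$ onto itself, and $f\in X$, such that $\{x_{a_k}\}$ is bounded for every $x_0$, while Equation (1) has no solution.*

**PROOF OF THEOREM 3.** Take the sequence of Lemma 4, and fix $\gamma'$ with $1<\gamma'<\min(\gamma,2)$. For each $j\ge1$, let $L$ be given by Lemma 3 for $\gamma'$ and $\lambda=4^j$. Let $Q$ and the $L$-independent set $S$ be given by Lemma 4. Let $Y$ be the Banach space obtained from the seminorm of Lemma 3 by quotient and completion. The shift $U\delta_n=\delta_{n+1}$ is an isometry of $Y$ onto itself.

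On $X_j=Y^Q$, with the norm $(Q^{-1}\sum\|y_i\|^2)^{1/2}$, define
$$T_j(y_0,\dots,y_{Q-1})=(y_1,\dots,y_{Q-1},Uy_0),\qquad v_j=2^{-j}(\delta_0,\dots,\delta_0).$$
The $i$th coordinate of $T_j^nv_j$ is $2^{-j}\delta_{\lfloor(n+i)/Q\rfloor}$. If $n=1$ or $n=a_k$, this subscript is $s$ or $s+1$ for some $s\in S\cup\{0\}$. Hence

$$\|T_j^nv_j-v_j\|\le2^{1-j}\quad(n=1,a_1,a_2,\dots),\qquad\sup_n\|T_j^nv_j-v_j\|\ge2^j, \tag{10}$$

where the second inequality comes from taking $n$ to be a suitable multiple of $Q$.

Form $X$, $T$ and $f$ as in (4). By (10), the iterates starting at $0$ are bounded along $\{a_k\}$ but unbounded. So (1) has no solution. Changing $x_0$ changes the iterates by a bounded amount.

It remains to renorm $X$. The space satisfies (6) with $\gamma'<2$, so it is uniformly nonsquare. By the theorems of James [10] and Enflo [9], every such space has an equivalent uniformly convex norm $|\cdot|$.

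As in [1], put $|x|'=\sup_{n\in\mathbb Z}|T^nx|$. This norm is equivalent to $\|\cdot\|$ and invariant under $T$. It is uniformly convex, because the norms $|T^n\cdot|$ are uniformly equivalent and have a common modulus of convexity. For $t>0$, the norm $(\|x\|^2+t|x|'^2)^{1/2}$ is again equivalent, invariant and uniformly convex. For small $t$ it satisfies (6) with the constant $\gamma$. q.e.d.

**REMARK.** The example also shows that the mean ergodic theorem along equidistributed sequences fails for isometries of uniformly convex spaces. Indeed, if $K^{-1}\sum_{k\le K}T_j^{a_k}v_j$ converged weakly to a fixed vector, that vector would lie within $2^{1-j}$ of $v_j$ in the original norm. This contradicts (10) for $j\ge2$. Furthermore, by Theorem 2 the ball of $X$ does not embed uniformly in Hilbert space; the existence of superreflexive spaces of this kind is the result of [16].

We now show that bases are nevertheless not the only sets that work in uniformly convex spaces. The method combines error-correcting codes with holomorphic semigroups. It comes from Pisier [14] and from Mendel and Naor [12].

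**LEMMA 5.** *Given $r<2$, $t>0$ and $\varepsilon>0$, there is an integer $d\geq1$ with the following property. Let $E_1,\dots,E_{2d}$ be commuting projections of norm at most $1$ on a Banach space. Write $E_J=\prod_{i\in J}E_i$, and let $E$ be the product of all of them. Suppose that $\|I-E_J\|\le r$ for all $J$, and that $E_J=E$ whenever $|J|\ge d$. Then $S_t=\exp(-t\sum_i(I-E_i))$ satisfies $\|S_t-E\|\le\varepsilon$.*

**PROOF OF LEMMA 5.** For $s>0$, the operator $S_s$ is the expectation of $E_J$, where $J$ contains each index independently with probability $1-e^{-s}$. Hence $\|S_s\|\le1$ and $\|I-S_s\|\le r$. For $s\ge1$, Chebyshev's inequality gives $\mathbb P(|J|<d)\le8/d$, so $\|S_s-E\|\le16/d$.

Suppose that there is a counterexample for every $d$. Complexify the spaces by $\|x+iy\|=\max_\theta\|x\cos\theta+y\sin\theta\|$, which preserves the norms of real operators, and form their $\ell^2$-sum.

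We use the theorem of Neuberger and Kato [11]: a strongly continuous semigroup with $\limsup_{s\to0}\|I-S_s\|<2$ extends holomorphically to a sector about the positive axis. Applied to the direct sum, it shows that the entire functions $z\mapsto S_z-E$ of our counterexamples are uniformly bounded on compact subsets of one sector. They tend to zero in norm on $[1,\infty)$ as $d\to\infty$. Vitali's theorem, applied to matrix coefficients that nearly attain the norms at $z=t$, shows that they tend to zero at $t$. This is a contradiction. q.e.d.

**THEOREM 4.** *There is a set $A$ which is determining for every uniformly convex space, but for which the following holds. In some separable reflexive space, there are a linear isometry $T$ and a vector $f$ such that the Picard iterates are bounded on $A$ while Equation (1) has no solution. In particular, $A$ is not a basis.*

**PROOF OF THEOREM 4.** We first construct $A$. Let $d=d_j$ be given by Lemma 5 for
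$$r=2-1/j,\qquad t=t_j=8^{-j}/4,\qquad\varepsilon=2^{-j}.$$
In the torus $G_j=\mathbb R^d/\mathbb Z^d$, let $C_i$ be the circle subgroup with direction $(1,i,\dots,i^{d-1})$, for $1\le i\le2d$. Put $C_J=\sum_{i\in J}C_i$. By the Vandermonde determinant, $C_J=G_j$ when $|J|\ge d$. When $|J|<d$, the set $C_J$ is closed and has measure zero. Define
$$|g|_j=\min_J\big(4^j|J|/d+\lambda_j\operatorname{dist}(g,C_J)\big).$$
This function is even and subadditive, and it induces the usual topology. Taking $\lambda_j$ large, we can find $g_j\in G_j$ with $|g_j|_j\ge4^j$.

Let $G$ be the group of sequences $h=(h_j)$ with $h_j\in G_j$ and $|h_j|_j\to0$, and put $|h|=\max_j|h_j|_j$. It is complete and separable, and the tori $G_1\times\dots\times G_m$ have dense union. For each nonempty open set in $G$, the elements having a positive multiple in that set form an open set, which is dense by Kronecker's theorem. Baire's theorem therefore gives $\theta\in G$, with $|\theta|<1$, whose positive multiples are dense (compare [15]). Put
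$$A=\{n\ge1:|n\theta|<1\}.$$
This set is infinite and contains $1$.

For the reflexive example, let $v_j(g)=2^{-j}|g|_j$. The continuous function $v_j(\cdot+g_j)-v_j$ is at least $2^j$ at the origin. Choose $p_j\in[2,\infty)$ so that its norm in $X_j=L^{p_j}(G_j)$ exceeds $2^{j-1}$. Let $T_j$ be translation by $\theta_j$. The $\ell^2$-sum of the $X_j$ is separable and reflexive, and the sequence (4) satisfies $\|x_n\|\le|n\theta|$. If $n\theta$ is within distance $1$ of $g_j$, then $\|x_n\|\ge2^{j-1}-1$. So the sequence is bounded on $A$ but unbounded.

Now let $X$ be uniformly convex, and let $\{x_n\}$ be any Picard sequence in $X$ with $M<\infty$. For $g\in G$, let $\nu(g)$ be the least $n\ge1$ with $|n\theta-g|<1/4$, and put $F(g)=x_{\nu(g)}$. The function $\nu$ is Borel, and it is bounded on compact sets. If $n\in\mathbb Z$ and $|h-n\theta|<1/2$, then $\nu(g+h)-\nu(g)-n$ belongs to $A\cup\{0\}\cup(-A)$. By (3), for all $g$,

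$$\big|\,\|F(g+h)-F(g)\|-\ell(n)\,\big|\le3M. \tag{11}$$

The space $L^2([0,1];X)$ is uniformly convex [8]. Let $\delta>0$ be its modulus of convexity at $1$. Every contractive projection $E$ on this space satisfies $\|I-E\|\le2-\delta$. Indeed, if $\|y\|=1$ and $\|y-Ey\|\ge1$, then
$$\|Ey\|\le\|(y+Ey)/2\|\le1-\delta.$$
Fix $j_0\ge\max(4,1/\delta)$.

For $m\ge j_0$, let $\mathbb T=G_{j_0}\times\dots\times G_m$. The space $L^2(\mathbb T;X)$ is isometric to $L^2([0,1];X)$. For each $j$ between $j_0$ and $m$, apply Lemma 5 to the operators that average over the circles of $G_j$. Let $P$ be the product of the resulting operators $S_{t_j}$. By telescoping, $P$ differs in norm from the operator of averaging over $\mathbb T$ by at most $\sum_{j\ge4}2^{-j}=1/8$.

The operator $P$ is the expectation of translation by a random element $h$, whose $j$th coordinate is uniformly distributed on a random subgroup $C_J$ with $\mathbb E|J|\le2d_jt_j$. By Markov's inequality, $\mathbb P(|h_j|_j\ge1/2)\le2^{-j}$. Hence $\mathbb P(|h|\ge1/2)\le1/8$.

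Let $F_0$ be the restriction of $F$ to $\mathbb T$ minus its mean. Using (11) with $n=0$, we find
$$\|F_0\|\le\|F_0-PF_0\|+\|PF_0\|\le3M+\tfrac28\|F_0\|+\tfrac18\|F_0\|.$$
Thus $\|F_0\|\le5M$. A second application of (11) gives $\ell(\nu(h))\le13M$ for all $h\in\mathbb T$, independently of $m$.

Every $n\theta$ is within $1/4$ of a sum $h'+h$, where $h'$ lies in the fixed compact group $G_1\times\dots\times G_{j_0-1}$ and $h$ lies in some $\mathbb T$. Then $|(n-\nu(h')-\nu(h))\theta|<1$, and so
$$\ell(n)\le14M+\max_{h'}\ell(\nu(h')).$$
By (3), the sequence $\{x_n\}$ is bounded. q.e.d.

**REMARK.** Among infinite sets containing $1$, Theorems 1–4 give the strict inclusions
$$\{\text{bases}\}\subsetneq\{\text{sets determining for all uniformly convex spaces}\}\subsetneq\{\text{Kazhdan sets}\}.$$
We have not found an arithmetic description of the middle class. By Theorem 3, equidistribution does not suffice for membership in it.
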